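# Dunkl processes from the viewpoint of total variation: the sharp time scale of relaxation to the steady state

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation of scaled Dunkl processes, jumps included, to their steady state is studied in total variation. For a deterministic initial position, the distance to the steady state is determined at all times up to absolute constants, for every root system and all non-negative multiplicities. For an arbitrary initial distribution, with no moment assumption, it is determined up to a further factor which is at most $\sqrt N$ in dimension $N$, and which is bounded for the root systems of types $A$ and $B$ when $\beta\ge1$.

As a consequence, the sufficient condition $t\gg m^2\max[1,\beta]$ given by Andraus for initial distributions with second moment at most $m^2$ is replaced by a necessary and sufficient one. For a fixed root system of full rank, with positive multiplicities proportional to $\beta\to\infty$, the new condition is $t\gg m^2\beta^{-1/2}$.

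Finally, the exact relaxation profile is obtained for irreducible root systems in two situations: the freezing limit, for initial distributions on the span of the roots, and sequences of initial positions which satisfy an explicit smallness condition.

## 1. Introduction

### 1.1 Motivation from random matrix theory

Dyson's Brownian motion [2] and the singular value processes of rectangular Brownian matrices describe particles with a logarithmic repulsion. Their equations make sense at every inverse temperature $\beta>0$. After division by $\sqrt{\beta t}$, the particles approach steady states which correspond to the $\beta$-Hermite and $\beta$-Laguerre ensembles [3]. The question considered here is how the duration of this approach depends on the temperature, the number of particles and the initial state.

### 1.2 Dunkl processes and their relaxation

Both particle systems are radial parts of Dunkl processes [4], which exist on every root system and which also jump between Weyl chambers. The steady-state theorem of Andraus [1, Chap. 4] asserts that a scaled Dunkl process whose initial distribution has second moment $m^2$ has relaxed when
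$$t\gg m^2\max[1,\beta].\tag{1}$$
Finding the true relaxation time is posed as an open problem in [1, Chap. 7], where a time proportional to $1/\beta$ is suggested.

The closest later work is that of Andraus and Miyashita [5]. They identified a correction of order $t^{-1/2}$ caused by the jumps and one of order $t^{-1}$ caused by the drift. At fixed $\beta$, their estimate requires a time which grows linearly for large $\beta$. At strong coupling, they approximate the density by a sum of Gaussians. Relaxation exponents of the jump part were studied in [6], and central limit theorems in the freezing regime were proved in [7]. Recently, Mukherjee [8, Prop. 4.1] obtained an $L^1$ upper bound of order $t^{-1/2}$ under a first-moment assumption, with a constant whose dependence on the root system and multiplicities is not specified. None of these works gives matching bounds on the distance which are uniform in $\beta$ or in the dimension.

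Mixing times in high dimension have been estimated for the confined Dyson and Laguerre diffusions [9, 10]. Those results concern processes without jumps and a different initial-value problem, and they are not used here.

### 1.3 Main results

The following results are proved.

- From any initial position, the total variation distance to the steady state is determined up to absolute constants, for all root systems, non-negative multiplicities and times. For any initial distribution, it is determined up to an additional explicit factor $K\le\sqrt N$ (Theorem 1).
- Condition (1) is replaced by one which is necessary and sufficient for all initial distributions with second moment at most $m^2$ to relax (Corollary 2). This settles the problem of [1] in total variation. For a fixed root system of full rank with positive multiplicities, the relaxation time at fixed accuracy and large $\beta$ is of order $\beta^{-1/2}$ instead of $\beta^{-1}$.
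- For irreducible root systems, the limit of the distance is calculated exactly in the freezing regime, for any fixed initial distribution on the span of the roots. It is also calculated along sequences of initial positions for which a parameter $\omega$ tends to zero (Theorem 6).
- For types $A$ and $B$ with $\beta\ge1$ and $N\ge3$, one has $K\le\sqrt6$. Moreover, $\omega\to0$ if $\beta\to\infty$, or if no single particle dominates the initial configuration (Proposition 10).

The representation of the Dunkl kernel by a chain of reflections is taken from Jiang, Jing, Liu and Wang [11]. The main new estimate, Proposition 4, shows that the second Taylor term of the kernel controls all the higher ones on the diagonal, with absolute constants. Its proof combines that representation with classical arguments of Freedman [12] and Khas'minskii [13]. Lower bounds based on the squared norm and on eigenfunctions also appear in [9, 10]. The second-moment comparison in Lemma 9 goes back to small subgraph conditioning [14], and it was recently applied to a mixing profile in [15].

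Section 2 collects the necessary parts of Dunkl theory. The two-sided estimates are proved in Section 3 and the profiles in Section 4. Types $A$ and $B$ are treated in Section 5, and open questions are mentioned in Section 6.

## 2. Dunkl operators, Dunkl processes and the Dunkl kernel

### 2.1 Definitions and known facts

Let $R\subset\mathbb R^N$ be a reduced root system normalized by $|\alpha|^2=2$, with reflections $\sigma_\alpha x=x-(\alpha\cdot x)\alpha$ and reflection group $W$. Sums and products over $\alpha$ run over a positive subsystem. The multiplicities are $k(\alpha)=\beta\kappa(\alpha)/2$, where $\beta>0$ and $\kappa\ge0$ is $W$-invariant. Put $\gamma=\sum_\alpha\kappa(\alpha)$. The Dunkl operators and the Dunkl Laplacian are
$$T_if=\partial_if+\sum_\alpha k(\alpha)\alpha_i\frac{f-f\circ\sigma_\alpha}{\alpha\cdot x},\qquad 
\Delta_kf=\Delta f+2\sum_\alpha k(\alpha)\Big[\frac{\alpha\cdot\nabla f}{\alpha\cdot x}-\frac{f-f\circ\sigma_\alpha}{(\alpha\cdot x)^2}\Big].$$
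The following facts can be found in [4, 16, 17].

1. The Dunkl kernel is the unique analytic solution of $T_iE(\cdot,y)=y_iE(\cdot,y)$ with $E(0,y)=1$. It is entire and symmetric, and $E(wx,wy)=E(x,y)$ for $w\in W$. One has $E=\sum_{l\ge0}E_l$, where $E_l$ is a polynomial, homogeneous of degree $l$ in each argument.

2. The Dunkl process $X_t$ is the Feller process with generator $\Delta_k/2$ on Schwartz functions. Its transition density is
$$p(t,y|x)=c_k^{-1}t^{-(N+\beta\gamma)/2}e^{-(|x|^2+|y|^2)/2t}E(x/t,y)\prod_\alpha|\alpha\cdot y|^{2k(\alpha)},\tag{2}$$
where $c_k$ is a normalizing constant. For polynomials $f$, one has $\mathbb E_xf(X_t)=e^{t\Delta_k/2}f(x)$.

3. Let $P_u$ be the law of $X_1$ started at $u$. Its density with respect to $P_0$ is $h_u(y)=e^{-|u|^2/2}E(u,y)$, and
$$\int h_uh_v\,dP_0=E(u,v).\tag{3}$$

4. The operator $L=\Delta_k-x\cdot\nabla$ is symmetric on polynomials in $L^2(P_0)$.

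Below, $\|\cdot\|_p$ is the norm of $L^p(P_0)$ and $\langle f\rangle_u=\int f\,dP_u$. The symbol $\asymp$ denotes two-sided bounds with absolute constants.

### 2.2 The reflection chain

Define
$$\mathcal Af=\sum_\alpha k(\alpha)(f-f\circ\sigma_\alpha),\qquad G=I+\sum_\alpha k(\alpha)\alpha\alpha^T .$$
Since $\sum_ix_iT_i=x\cdot\nabla+\mathcal A$, the kernel satisfies, as a function of $x$,
$$(x\cdot\nabla+\mathcal A)E=(x\cdot y)E,\qquad (l+\mathcal A)E_l=(x\cdot y)E_{l-1}.\tag{4}$$
In particular $E_1(x,y)=x\cdot G^{-1}y$, as found in [1] for irreducible $R$.

Let $U_s$ be the Markov chain on a $W$-orbit which jumps from $v$ to $\sigma_\alpha v$ at rate $k(\alpha)$. Its generator is $-\mathcal A$, and its expectation is written $\mathbf E_v$. By (4),
$$E(e^{-s}U_s,y)\exp\Big(\int_0^se^{-r}U_r\cdot y\,dr\Big)$$
is a bounded martingale. Letting $s\to\infty$ gives the representation of [11]:
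$$E(v,y)=\mathbf E_ve^Z,\qquad E_l(v,y)=\frac{\mathbf E_vZ^l}{l!},\qquad Z=\int_0^\infty e^{-s}\,U_s\cdot y\,ds.\tag{5}$$

Write $h_u=\sum_lH_l^u$, where $H_l^u$ is homogeneous of degree $l$ in $u$. Thus $H_0^u=1$, $H_1^u=E_1(u,\cdot)$ and $H_2^u=E_2(u,\cdot)-|u|^2/2$. By (5), the series is dominated by $e^{|u|^2/2+|u||y|}$. Comparing degrees in (3) therefore shows that terms of different degrees are orthogonal, and that
$$\int H_l^uH_l^v\,dP_0=E_l(u,v).\tag{6}$$
Consequently $E_l(u,u)\ge0$, and $|E_l(v,u)|\le E_l(u,u)$ for $v\in Wu$.

### 2.3 The first two terms of the kernel

The relaxation will be described by the functions
$$a(x)=E_1(x,x)=x\cdot G^{-1}x,\qquad b(x)=E_2(x,x)^{1/2}.$$
Both are $W$-invariant and homogeneous of degree two. Jensen's inequality in (5) gives $a\le\sqrt2\,b$.

The space $\mathbb R^N$ is an orthogonal sum of *blocks*: the spans of the irreducible components of $R$ and, if it is non-zero, $\operatorname{Span}(R)^\perp$. The kernel and the measures $P_u$ factorize over the blocks. On a block of dimension $n$, the matrix $G$ is a scalar $g\ge1$. Put $D=ng$, which equals $n$ plus twice the sum of the multiplicities of the positive roots in the block.

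Identify quadratic forms on the block with symmetric matrices $S$, using the trace inner product. Then
$$\mathcal AS=\sum_\alpha k(\alpha)(S-\sigma_\alpha S\sigma_\alpha)=2(g-1)S-\mathcal BS,\qquad \mathcal BS=\sum_\alpha k(\alpha)(\alpha^TS\alpha)\,\alpha\alpha^T.$$
Both $\mathcal A$ and $\mathcal B$ are symmetric and non-negative, and $\mathcal AI=0$. Let $\eta$ be the smallest eigenvalue of $\mathcal A$ on traceless matrices, with $\eta=2(g-1)$ if $n=1$. Then $2\le2+\eta\le2g$.

By (4), for $x$ in the block,
$$b(x)^2=g^{-1}\operatorname{tr}\big[xx^T(2+\mathcal A)^{-1}(xx^T)\big].$$
Separating the scalar and traceless parts of $xx^T$ gives, on block number $j$,
$$\frac{|x|^2}{\sqrt{2D_j}}\le b(x)\le\frac{K_j|x|^2}{\sqrt{2D_j}},\qquad K_j^2=1+\frac{2(n_j-1)}{2+\eta_j}\le n_j.\tag{7}$$
For a general $x$ with block components $x_j$, factorization gives $b(x)^2=\sum_jb(x_j)^2+\sum_{i<j}a(x_i)a(x_j)$. Hence
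$$\max_jb(x_j)\le b(x)\le\sum_jb(x_j).\tag{8}$$
Finally, set $K=(\sum_jK_j^2)^{1/2}$, so that $1\le K\le\sqrt N$.

## 3. Relaxation in an arbitrary root system

### 3.1 Setting

Let $X_0$ have law $\mu$, and let $f_t$ be the density of $X_t/\sqrt{\beta t}$. The steady state is the probability density
$$f_R(v)\propto e^{-\beta|v|^2/2}\prod_\alpha|\alpha\cdot v|^{\beta\kappa(\alpha)}.$$
By (2), $f_t(v)/f_R(v)=\int h_{x/\sqrt t}(\sqrt\beta v)\,\mu(dx)$. The total variation distance is therefore
$$d_\mu(t)=\frac12\int|f_t-f_R|\,dv=\frac12\Big\|\int h_{x/\sqrt t}\,\mu(dx)-1\Big\|_1 .$$
It is the distance at time $t$ between the processes started from $\mu$ and from the origin, so it is non-increasing in $t$. For $\mu=\delta_x$ it is written $d_x(t)$. Define
$$\bar x_t=\int_{b(x)\le t}x\,\mu(dx),\qquad \Phi_\mu(t)=\sqrt{\frac{a(\bar x_t)}t}+\int\min\Big[1,\frac{b(x)}t\Big]\mu(dx).$$

**Theorem 1.** *The following statements hold for all $N$, $R$, $k\ge0$ and $t>0$.*

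*(i) For every probability measure $\mu$,*
$$\frac{\Phi_\mu(t)}{800K}\le d_\mu(t)\le7\,\Phi_\mu(t).$$

*(ii) For every $x\ne0$, one has $1-d_x(t)\le20t/b(x)$ and*
$$\frac1{800}\le\frac{d_x(t)}{\min\big[1,\sqrt{a(x)/t}+b(x)/t\big]}\le7 .$$

*(iii) If $\mu$ has finite second moments and mean $\bar x$, then*
$$\int\Big|f_t(v)-f_R(v)\Big(1+\sqrt{\beta/t}\;\bar x\cdot G^{-1}v\Big)\Big|\,dv\le\frac{13}t\int b\,d\mu .$$

**Corollary 2.** *Let $b_*=\max_{|x|=1}b(x)$. Along any sequence of root systems, multiplicities and positive numbers $m$ and $t$,*
$$\sup\Big\{d_\mu(t):\int|x|^2d\mu\le m^2\Big\}\to0\quad\Longleftrightarrow\quad\frac t{b_*m^2}\to\infty .$$
*One always has $b_*\le1/\sqrt2$. If $R$ is fixed and spans $\mathbb R^N$, and $\kappa>0$ is fixed, then $b_*$ is of exact order $\beta^{-1/2}$ as $\beta\to\infty$.*

### 3.2 Setup for the proof of Theorem 1

Let $\varphi$ be a real function on an orbit $Wu$, and let $l\in\{1,2\}$. Define
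$$Y=\int_0^\infty e^{-ls}\varphi(U_s)\,ds,\qquad Q(v)=\mathbf E_vY=(l+\mathcal A)^{-1}\varphi(v),$$
$$[Y]=\int_0^\infty e^{-2ls}\sum_\alpha k(\alpha)\big(Q(\sigma_\alpha U_s)-Q(U_s)\big)^2ds .$$

**Lemma 3.** *Suppose that $|Q(\sigma_\alpha v)-Q(v)|\le\delta$ and $\mathbf E_vY^2\le V$ for all $v\in Wu$ and all $\alpha$. Then, for $\theta\ge0$,*
$$\mathbf E_u\exp\Big(\theta\big(Y-Q(u)\big)-\tfrac12\theta^2e^{\theta\delta}[Y]\Big)\le1.\tag{9}$$
*If $2\theta^2e^{2\theta\delta}V<1$, then also*
$$\mathbf E_ue^{\theta(Y-Q(u))}\le(1-2\theta^2e^{2\theta\delta}V)^{-1/2}.\tag{10}$$

*Proof.* The conditional expectation of $Y-Q(u)$ at time $s$ is
$$M_s=\int_0^se^{-lr}\varphi(U_r)\,dr+e^{-ls}Q(U_s)-Q(u).$$
It is a compensated sum of the jumps $j_\alpha(s)=e^{-ls}(Q(\sigma_\alpha U_{s-})-Q(U_{s-}))$, and its total predictable quadratic variation is $[Y]$. The process
$$\exp\Big(\theta M_s-\int_0^s\sum_\alpha k(\alpha)\big(e^{\theta j_\alpha}-1-\theta j_\alpha\big)dr\Big)$$
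is a martingale. The inequality $e^z-1-z\le z^2e^{|z|}/2$ gives (9).

Given the past at time $s$, the part of $[Y]$ coming from $[s,\infty)$ has expectation $e^{-2ls}\operatorname{Var}_{U_s}Y\le V$. Write $[Y]^r$ as $r!$ times an integral over ordered times and condition successively. This gives $\mathbf E_u[Y]^r\le r!\,V^r$, so $\mathbf E_ue^{c[Y]}\le(1-cV)^{-1}$ for $0\le cV<1$. The Cauchy–Schwarz inequality and (9), with $2\theta$ in place of $\theta$, now give (10). ∎

**Proposition 4.** *If $b(u)\le1/5$, then $E(u,u)\le2$ and*
$$\|h_u-1-H_1^u\|_2^2=\sum_{l\ge2}E_l(u,u)\le25\,b(u)^2 .$$

*Proof.* Suppose first that $b(u)=1/5$, so that $a(u)\le\sqrt2/5$. Apply Lemma 3 to the variable $Z$ of (5) with $y=u$. By (6), for $v\in Wu$,
$$|Q(v)|=|E_1(v,u)|\le a(u),\qquad \mathbf E_vZ^2=2E_2(v,u)\le2b(u)^2.$$
One may thus take $\delta=2\sqrt2/5$ and $V=2/25$. Since $2e^{2\delta}V<1/2$, inequality (10) gives $E(u,u)\le e^{\sqrt2/5}\sqrt2<2$.

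If $0<b(u)<1/5$, put $u'=u/\sqrt{5b(u)}$, so that $b(u')=1/5$. Then $E_l(u,u)=(5b(u))^lE_l(u',u')$. The terms are non-negative and $\sum_{l\ge1}E_l(u',u')\le1$, which proves both claims. ∎

The lower bounds require moment estimates which do not depend on $R$ or $k$.

**Lemma 5.** *If $f$ is linear, then $\|f\|_4^2\le\sqrt3\|f\|_2^2$ and $\|f\|_1\ge\|f\|_2/\sqrt3$. If $F$ is a quadratic form and $f=F-\langle F\rangle_0$, then*
$$\|f\|_4^2\le3\sqrt3\,\|f\|_2^2,\qquad \operatorname{Var}_{P_u}f\le\big(1+2\sqrt2\,b(u)\big)\|f\|_2^2 .$$

*Proof.* One has $\Delta_k(ff')=f\Delta_kf'+f'\Delta_kf+2\Gamma(f,f')$, where
$$\Gamma(f,f')=\nabla f\cdot\nabla f'+\sum_\alpha k(\alpha)\frac{(f-f\circ\sigma_\alpha)(f'-f'\circ\sigma_\alpha)}{(\alpha\cdot x)^2}.$$
Write $\Gamma f=\Gamma(f,f)$. In the two cases of the lemma, $Lf=-lf$ with $l=1$ and $l=2$ respectively. Use the symmetry of $L$, the $W$-invariance of $P_0$ and the inequality $r^2+rs+s^2\le\frac32(r^2+s^2)$. They give
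$$l\,\langle f^4\rangle_0=\langle\Gamma(f,f^3)\rangle_0\le3\langle f^2\,\Gamma f\rangle_0.\tag{11}$$

For $f(y)=\xi\cdot y$, one has $\Delta_kf=0$ and $\Gamma f=\xi\cdot G\xi$. Therefore
$$\mathbb E_x(\xi\cdot X_t)^2=(\xi\cdot x)^2+t\,\xi\cdot G\xi.\tag{12}$$
Thus $\Gamma f=\|f\|_2^2$, and (11) gives the first bound. The second follows from Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$.

For a quadratic form $F$, expanding $e^{\Delta_k/2}F^2$ gives
$$\operatorname{Var}_{P_u}F=\Gamma F(u)+\tfrac12\langle\Gamma F\rangle_0 .$$
In particular $\langle\Gamma F\rangle_0=2\|f\|_2^2$. The function $\Gamma F$ is a sum of squares of linear forms, so the linear case and Minkowski's inequality give $\|\Gamma F\|_2\le\sqrt3\langle\Gamma F\rangle_0$. Now (11) yields
$$2\|f\|_4^4\le3\|f\|_4^2\|\Gamma F\|_2\le6\sqrt3\,\|f\|_4^2\|f\|_2^2 .$$
Finally, $\Gamma F$ is itself a quadratic form, so $\langle\Gamma F\rangle_u-\langle\Gamma F\rangle_0=\Gamma F(u)$. Taking the terms of degree two in $u$,
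$$\Gamma F(u)=\int\big(\Gamma F-\langle\Gamma F\rangle_0\big)H_2^u\,dP_0\le\sqrt2\,\langle\Gamma F\rangle_0\,b(u).$$
This proves the variance bound. ∎

One more identity is needed. On a single block, (2) gives, for $\theta<1$ and $s=1/(1-\theta)$,
$$e^{\theta|y|^2/2}\,p(1,y|u)=s^{D/2}e^{(s-1)|u|^2/2}\,p(s,y|su).\tag{13}$$
Integration gives the Laplace transform of $|y|^2$ under $P_u$. It is that of a sum of two independent variables. The first is chi-squared with $D$ degrees of freedom. The second is a non-negative compound Poisson variable with mean $|u|^2$ and variance $4|u|^2$.

### 3.3 Proof of Theorem 1

Throughout, $u=x/\sqrt t$, so that $a(u)=a(x)/t$ and $b(u)=b(x)/t$.

*Upper bounds.* For every $u$,
$$\|h_u-1-H_1^u\|_1\le13\,b(u).\tag{14}$$
For $b(u)\le1/5$ this follows from Proposition 4. Otherwise, the left side is at most $2+\sqrt{a(u)}\le(10+2^{1/4}\sqrt5)\,b(u)$. Since $H_1^u$ is linear in $u$, integrating (14) proves (iii). The upper bound in (ii) follows as well.

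Let $\mathcal I$ be the integral in the definition of $\Phi_\mu(t)$, and put $\bar u=\bar x_t/\sqrt t$. Using (14) where $b(u)\le1$, and $\|h_u-1\|_1\le2$ elsewhere, one obtains
$$\big|\,2d_\mu(t)-\|H_1^{\bar u}\|_1\big|\le13\,\mathcal I.\tag{15}$$
By Lemma 5, $\sqrt{a(\bar u)/3}\le\|H_1^{\bar u}\|_1\le\sqrt{a(\bar u)}$. This gives the upper bound in (i).

*Lower bound in (i).* Consider the observable
$$\zeta(y)=\sum_j\frac{K_j}K\,\frac{|y_j|^2-D_j}{\sqrt{2D_j}} .$$
The blocks are independent under $P_u$. By (13), $\zeta$ then has the law of $\zeta_0+J$ with independent summands. Here $\zeta_0$ has the law of $\zeta$ under $P_0$, with mean 0 and variance 1, and $J\ge0$. By (7), (8) and $D_j\ge1$,
$$s:=\mathbb EJ=\sum_j\frac{K_j|u_j|^2}{K\sqrt{2D_j}}\ge\frac{b(u)}K,\qquad \operatorname{Var}J=\sum_j\frac{2K_j^2|u_j|^2}{K^2D_j}\le3s .$$
For $u\neq0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min[1,J]\ge\mathbb E\frac J{1+J}\ge\frac{s^2}{\mathbb E[J(1+J)]}\ge\frac s{4+s}\ge\frac{\min[1,b(u)]}{5K}.$$

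Let $\psi(z)=\max[-2,\min[z,3]]$. The increment $\psi(\zeta_0+J)-\psi(\zeta_0)$ is non-negative. It is at least $\min[1,J]$ on the event $|\zeta_0|\le2$, which has probability at least $3/4$. Hence, for every $u$,
$$\langle\psi(\zeta)\rangle_u-\langle\psi(\zeta)\rangle_0\ge\frac3{20K}\min[1,b(u)].$$
The oscillation of $\psi$ is 5, so integration against $\mu$ gives $\mathcal I\le\frac{100}3Kd_\mu(t)$. Together with (15), this yields
$$\Phi_\mu(t)\le2\sqrt3\,d_\mu(t)+(13\sqrt3+1)\,\mathcal I\le800K\,d_\mu(t).$$

*Lower bounds in (ii).* Abbreviate $a=a(u)$, $b=b(u)$, $d=d_x(t)$ and $\chi=\|h_u-1\|_2$. By (6) and Hölder's inequality, for $l=1,2$,
$$E_l(u,u)=\int H_l^u\,(h_u-1)\,dP_0\le\|H_l^u\|_4\,(2d)^{1/2}\chi^{1/2}.$$
Squaring and applying Lemma 5 gives
$$a\le2\sqrt3\,d\chi,\qquad b^2\le6\sqrt3\,d\chi.\tag{16}$$
If $b\le1/5$, Proposition 4 gives $a+b^2\le\chi^2\le a+25b^2\le152\sqrt3\,d\chi$. Therefore $\sqrt a+b\le\sqrt2\,\chi\le400d$.

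If $b=1/5$, then $\chi^2=E(u,u)-1\le1$, and (16) gives $d\ge1/260$. Since $d_x$ is non-increasing in $t$, the same bound holds when $b>1/5$. This proves the two-sided estimate.

Lastly, $H_2^u$ has mean 0 and variance $b^2$ under $P_0$. Under $P_u$ it has mean $b^2$ and, by Lemma 5, variance at most $(1+2\sqrt2b)b^2$. Chebyshev's inequality at the threshold $b^2/2$ gives $1-d\le(8+8\sqrt2b)/b^2$. This is at most $20/b$ when $b\ge1$, and the claim is trivial when $b<1$. ∎

*Proof of Corollary 2.* By (iii) and $a\le\sqrt2b$,
$$2d_\mu(t)\le\big(\sqrt2\,b_*m^2/t\big)^{1/2}+13\,b_*m^2/t.$$
This proves sufficiency. Necessity follows from (ii) at a point with $|x|=m$ and $b(x)=b_*m^2$. By (7) and (8),
$$\max_j(2n_jg_j)^{-1/2}\le b_*\le\max_j(2g_j)^{-1/2}\le1/\sqrt2.$$
Under the last assumptions of the corollary, each $g_j-1$ is a fixed positive multiple of $\beta$. ∎

Part (ii) determines the first time at which $d_x$ falls to a level $\varepsilon\in(0,1/2]$:
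$$t_x(\varepsilon)\asymp\frac{a(x)}{\varepsilon^2}+\frac{b(x)}\varepsilon .$$
For $\varepsilon\ge1/800$, the lower bound here uses $1-d_x(t)\le20t/b(x)$ and $a\le\sqrt2b$.

For fixed $x\neq0$, a fixed spanning $R$ and fixed $\kappa>0$, the quantities $a(x)$ and $b(x)$ are of orders $\beta^{-1}$ and $\beta^{-1/2}$. The term proportional to $1/\beta$, which corresponds to the suggestion in [1], thus dominates only when $\varepsilon$ is of order $\beta^{-1/2}$ or smaller. This agrees with the approximation in [5], where peaks of width $\beta^{-1/2}$ are displaced by an amount of order $(\beta t)^{-1}$.

The factor $K$ cannot be removed from (i). Take $k=0$, so that $K=\sqrt N$, and let $\mu$ be centered Gaussian with covariance $(t/N)I$. Then $\Phi_\mu(t)\asymp1$, whereas Pinsker's inequality gives $d_\mu(t)\le(8N)^{-1/2}$.

## 4. The relaxation profile in the freezing and large-rank regimes

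### 4.1 Setting

In this section $R$ is irreducible, of rank $n\le N$. The symbols $g=1+\beta\gamma/n$, $D=n+\beta\gamma$ and $\eta$ refer to the block $\operatorname{Span}(R)$. Write $x=x_\parallel+x_\perp$ with $x_\parallel\in\operatorname{Span}(R)$ and $x_\perp$ orthogonal to the roots. For $x_\parallel\ne0$, define
$$\iota=\max_\alpha\frac{(\alpha\cdot x)^2}{|x_\parallel|^2},\qquad \omega=\frac{\iota\,\min[g,n]}{2+\eta},\qquad \Sigma_x(t)^2=\frac{|x_\perp|^2}t+\frac{|x_\parallel|^2}{gt}+\frac{|x_\parallel|^4}{2Dt^2}.$$

**Theorem 6.** *(i) Along any sequence of irreducible root systems, multiplicities and initial positions with $\omega\to0$,*
$$\sup_{t>0}\Big|\,d_x(t)-\operatorname{erf}\big(\Sigma_x(t)/\sqrt8\big)\Big|\to0 .$$

*(ii) Fix an irreducible $R$, a function $\kappa>0$ and any initial distribution $\mu$ on $\operatorname{Span}(R)$. Let $\mathcal N$ be a standard normal variable independent of $X_0$. Then, for every $\tau>0$,*
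$$\lim_{\beta\to\infty}d_\mu\Big(\frac\tau{\sqrt{2\beta\gamma}}\Big)=d_{\rm TV}\Big(\mathcal N+\frac{|X_0|^2}\tau,\ \mathcal N\Big).$$

In the next three lemmas, $N=n$ and limits are taken along a sequence such that
$$\omega\to0,\qquad a:=\frac{|u|^2}g\to a_\infty<\infty,\qquad\frac{|u|^2}{\sqrt{2D}}\to b_\infty<\infty,\tag{17}$$
where $\omega$ is evaluated at $u$. Put
$$\Sigma^2=a_\infty+b_\infty^2,\qquad \zeta=\frac{|y|^2-D}{\sqrt{2D}},\qquad\delta=\iota a,\qquad\rho=\frac{\iota a^2g}{2+\eta}.$$
These assumptions imply
$$\rho\to0,\qquad\delta\to0,\qquad D\to\infty.\tag{18}$$
Indeed, $2/n\le\iota\le2$, because the average of $\alpha\alpha^T$ over the roots is $2I/n$. Both $a^2$ and $a^2g/n=|u|^4/D$ are bounded, so $\rho=O(\omega)$. Since $2+\eta\le2g$, one has $\delta^2\le4\rho$ and $\omega\ge1/D$.

### 4.2 The Dunkl kernel in the limiting regime

**Lemma 7.** *Under (17), $\limsup E(u,u)\le e^{\Sigma^2}$.*

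*Proof.* Take $Z$ as in (5) with $y=u$. Then $Q(v)=u\cdot v/g$, and its increments on $Wu$ are at most $\delta$. Moreover, $[Z]=\int_0^\infty e^{-2s}\phi(U_s)\,ds$, where
$$\phi(v)=g^{-2}\sum_\alpha k(\alpha)(\alpha\cdot u)^2(\alpha\cdot v)^2 .$$
Let $S_v=vv^T-|v|^2I/n$. Since $\mathcal BI=2(g-1)I$, one has $\phi=2c_0+\phi_0$ on $Wu$, with
$$c_0=\frac{(g-1)|u|^4}{ng^2}\le\frac{|u|^4}D,\qquad\phi_0(v)=g^{-2}\operatorname{tr}(S_v\mathcal BS_u).$$
Thus $[Z]=c_0+Y$, where $Y=\int_0^\infty e^{-2s}\phi_0(U_s)\,ds$.

It will be shown that $Y$ is negligible. Its mean is
$$Q_0(v)=g^{-2}\operatorname{tr}\big[S_v(2+\mathcal A)^{-1}\mathcal BS_u\big].$$
For $v\in Wu$,
$$\operatorname{tr}(S_v\mathcal BS_v)\le\sum_\alpha k(\alpha)(\alpha\cdot v)^4\le\iota(g-1)|u|^4 .$$
The operators $\mathcal A$ and $\mathcal B$ commute and are non-negative, so the Cauchy–Schwarz inequality gives $|Q_0|\le\rho$. The Markov property and $|\phi_0|\le\phi+2c_0$ then give
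$$\mathbf E_vY^2=2\,\mathbf E_v\int_0^\infty e^{-4s}\phi_0(U_s)Q_0(U_s)\,ds\le2\rho(2c_0+\rho).$$
By (10) and (18), $\mathbf E_ue^{\theta Y}\le1+o(1)$, uniformly for bounded $\theta\ge0$.

Fix $q>1$, let $q'$ be the conjugate exponent, and put $c=\frac12qe^{q\delta}$. Hölder's inequality and (9) with $\theta=q$ give
$$E(u,u)=e^a\,\mathbf E_u\big[e^{Z-a-c[Z]}e^{c[Z]}\big]\le e^{a+cc_0}\big(\mathbf E_ue^{q'cY}\big)^{1/q'}.$$
Hence $\limsup E(u,u)\le\exp(a_\infty+qb_\infty^2)$. Let $q\downarrow1$. ∎

### 4.3 The scaled distribution in the limiting regime

**Lemma 8.** *Under (17), the pair $(H_1^u,\zeta)$ converges in law, under both $P_0$ and $P_u$, to independent normal variables with variances $a_\infty$ and $1$. The limiting means are $(0,0)$ under $P_0$ and $(a_\infty,b_\infty)$ under $P_u$.*

*Proof.* Let $v=\epsilon u$ with $\epsilon\in\{0,1\}$, and fix real numbers $z$ and $r$. Put $\theta=2z/\sqrt{2D}$, $s=1/(1-\theta)$, $\xi=ru/g$ and $f(y)=e^{i\xi\cdot y}$. By (13),
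$$\big\langle e^{z\zeta+irH_1^u}\big\rangle_v=e^{-\theta D/2}s^{D/2}e^{(s-1)|v|^2/2}\;\mathbb E_{sv}f(X_s).$$
Since $D\to\infty$, one has $s\to1$, and the prefactor tends to $\exp(z^2/2+\epsilon zb_\infty)$.

With $j_\alpha=(\alpha\cdot\xi)(\alpha\cdot y)$, the formula for $\Delta_k$ reads
$$\tfrac12\Delta_kf=\Big[-\tfrac12|\xi|^2+\sum_\alpha k(\alpha)\frac{e^{-ij_\alpha}-1+ij_\alpha}{(\alpha\cdot y)^2}\Big]f.$$
Taylor's formula and $\xi\cdot G\xi=r^2a$ give
$$\big|\tfrac12\Delta_kf+\tfrac12r^2af\big|\le\tfrac16\sum_\alpha k(\alpha)|\alpha\cdot\xi|^3\,|\alpha\cdot y|.\tag{19}$$
For $0\le t\le s\le2$, equation (12) gives $\mathbb E_{sv}(\alpha\cdot X_t)^2\le4g(1+\delta)$. Also, $|\alpha\cdot\xi|\le|r|\sqrt{\delta/g}$ and $\sum_\alpha k(\alpha)(\alpha\cdot\xi)^2\le r^2a$. The expectation of the right side of (19) at $y=X_t$ is therefore at most $\frac13|r|^3a\sqrt{\delta(1+\delta)}$, which tends to zero.

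Dynkin's formula applies to $f$ by a smooth cutoff and dominated convergence, since $f$ has bounded derivatives. Thus $F(t)=\mathbb E_{sv}f(X_t)$ satisfies $F'=-\frac12r^2aF+o(1)$ uniformly on $[0,s]$, with $F(0)=e^{i\epsilon rsa}$. It follows that
$$F(s)\to\exp\big(i\epsilon ra_\infty-r^2a_\infty/2\big).$$

The cases $z=0$ and $r=0$ give tightness and the uniform integrability of each $e^{z\zeta}$. Every subsequential limit therefore has the mixed transform just calculated. Analytic continuation in $z$ identifies its characteristic function. ∎

**Lemma 9.** *Under (17), put $\Xi=H_1^u+b_\infty\zeta$. Then $h_u-e^{\Xi-\Sigma^2/2}\to0$ in $P_0$-probability. In particular, $h_u$ converges in law under $P_0$ to $e^{\Sigma\mathcal N-\Sigma^2/2}$.*

*Proof.* Let $\Lambda(z)=e^{z-\Sigma^2/2}$ and $\Lambda_r=\min[\Lambda,r]$. By Lemma 8, $\Xi$ converges in law to $\Sigma\mathcal N$ under $P_0$, and to $\Sigma^2+\Sigma\mathcal N$ under $P_u$. The second limit law has density $\Lambda$ with respect to the first. By (3),
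$$\|h_u-\Lambda_r(\Xi)\|_2^2=E(u,u)-2\langle\Lambda_r(\Xi)\rangle_u+\langle\Lambda_r(\Xi)^2\rangle_0 .$$
Since $e^{\Sigma^2}=\mathbb E\Lambda(\Sigma\mathcal N)^2$, Lemma 7 gives
$$\limsup\|h_u-\Lambda_r(\Xi)\|_2^2\le\mathbb E\big[(\Lambda-\Lambda_r)(\Sigma\mathcal N)^2\big].$$
The right side tends to zero as $r\to\infty$. So does $\limsup P_0(\Lambda(\Xi)>r)$, and the lemma follows. ∎

### 4.4 Proof of Theorem 6

*(i)* It suffices to treat an arbitrary sequence of times. Put $u=x/\sqrt t$, and pass to a subsequence on which each of the three terms of $\Sigma_x(t)^2$ converges in $[0,\infty]$. By (7) and (8),
$$\Sigma_x(t)^2\le\sqrt2\,b(u)+b(u)^2.$$
If $\Sigma_x(t)\to\infty$, then $b(u)\to\infty$. Theorem 1(ii) gives $d_x(t)\to1$, as required.

Otherwise, $\Sigma_x(t)\to\Sigma_*<\infty$ and $u_\parallel$ satisfies (17). Under $P_0$, the density $h_u$ is the product of two independent factors, $h_{u_\parallel}(y_\parallel)$ and $e^{u_\perp\cdot y_\perp-|u_\perp|^2/2}$. The second is exactly lognormal. By Lemma 9, $h_u$ converges in law to $e^{\Sigma_*\mathcal N-\Sigma_*^2/2}$. Hence
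$$d_x(t)=\int(1-h_u)_+\,dP_0\to\mathbb E\big(1-e^{\Sigma_*\mathcal N-\Sigma_*^2/2}\big)_+=\operatorname{erf}(\Sigma_*/\sqrt8).$$

*(ii)* One may take $N=n$. Both distances in the statement are 1-Lipschitz functions of $\mu$ in total variation, so one may also assume that $\mu$ has compact support.

Since $\kappa>0$, a symmetric matrix annihilated by $\mathcal A$ commutes with $W$ and is therefore scalar. Thus $\eta$ is a fixed positive multiple of $\beta$, and $\omega\le2n/(2+\eta)\to0$.

With $t=\tau/\sqrt{2\beta\gamma}$, each $x\ne0$ satisfies (17) with $a_\infty=0$ and $b_\infty=|x|^2/\tau$. Here $H_1^u\to0$ in $L^2$, so Lemma 9 gives
$$h_{x/\sqrt t}-e^{b_\infty\zeta-b_\infty^2/2}\to0\quad\text{in probability}.$$
This is trivial for $x=0$. Both terms are bounded in $L^2$, by Lemma 7 and (13), so the convergence holds in $L^1$. For large $\beta$, their $L^1$ norms are bounded uniformly on the support of $\mu$. Dominated convergence in $x$, followed by Lemma 8, yields
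$$d_\mu(t)\to\mathbb E\Big(1-\int e^{\mathcal N|x|^2/\tau-|x|^4/2\tau^2}\mu(dx)\Big)_+ .$$
The inner integral is the density of $\mathcal N+|X_0|^2/\tau$ with respect to the law of $\mathcal N$. ∎

## 5. The interacting Brownian motions and Bessel processes

Let $N\ge3$. The system of type $A$ has positive roots $e_i-e_j$ $(i>j)$ with $k=\beta/2$. For it, $n=N-1$ and $g=1+\beta N/2$.

The system of type $B$ has positive roots $e_i\pm e_j$ $(i>j)$ with $k=\beta/2$, and $\sqrt2e_i$ with $k=\beta(\nu+\frac12)/2$, where $\nu\ge-\frac12$. For it, $n=N$, $g=1+\beta(N+\nu-\frac12)$ and $x_\perp=0$.

**Proposition 10.** *For both systems, with $N\ge3$ and $\beta\ge1$,*
$$K\le\sqrt6,\qquad b(x)\asymp|x_\perp|^2+\frac{|x_\parallel|^2}{\sqrt D},\qquad\omega\le\frac{2\iota}\beta .$$
*Thus $d_\mu(t)\asymp\Phi_\mu(t)$ for every $\mu$ and $t$, and Theorem 6(i) applies whenever $\iota/\beta\to0$.*

*Proof.* By (7) and (8), it suffices to show that $\eta\ge\beta N/2$. This gives $K^2\le2+4/\beta$ and the other two estimates.

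For type $A$, let $\Pi$ be the orthogonal projection onto $\operatorname{Span}(R)$. The matrices $\Pi\operatorname{diag}(z)\Pi$ with $\sum_iz_i=0$ are traceless and depend equivariantly on $z$. Hence $\mathcal A$ acts on them as $g-1=\beta N/2$. Their orthogonal complement among the traceless forms consists of matrices with zero diagonal and zero row sums. There $\mathcal B=\beta$, so $\mathcal A=\beta(N-1)$.

For type $B$, sign changes fix diagonal matrices, and the reflections along $e_i\pm e_j$ act on them as transpositions. Hence $\mathcal A=\beta N$ on traceless diagonal matrices. On matrices with zero diagonal, $\mathcal B=2\beta$, so $\mathcal A=2\beta(N+\nu-\frac32)\ge2\beta N/3$. ∎

The interacting Brownian motions and Bessel processes are the radial parts of these two Dunkl processes. Their distance to the steady state is obtained by replacing $\mu$ with its $W$-average, which removes the parallel component of $\bar x_t$. For a deterministic initial position and $\beta\ge1$, Theorem 1 therefore gives
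$$d_x^{\rm rad}(t)\asymp\min\Big[1,\frac{|x_\perp|}{\sqrt t}+\frac{|x_\parallel|^2}{\sqrt D\,t}\Big],\qquad 
d_x(t)\asymp\min\Big[1,\frac{|x_\perp|}{\sqrt t}+\frac{|x_\parallel|}{\sqrt{gt}}+\frac{|x_\parallel|^2}{\sqrt D\,t}\Big].$$
The additional term in the second formula is the contribution of the jumps. The two mechanisms described in [5] are thus separated with constants independent of $N$, $\beta$ and $\nu$.

The assumption $\omega\to0$ in Theorem 6(i) cannot be replaced by $N\to\infty$. Take type $A$ with $\beta\ge1$ fixed and $x=\Pi e_1$, and choose $t$ so that $a=a(x)/t$ is a small constant. Then $b(x)/t=O(a)$ and $\Sigma_x(t)^2=a+O(a^2)$, uniformly in $N$.

By exchangeability and the semicircle law for $\beta$-Hermite ensembles [18, Sec. 2.6], $H_1^u/\sqrt a$ converges under $P_0$ to the semicircle distribution on $[-2,2]$. Its second moment is one, so its mean absolute value tends to $8/(3\pi)$. By (14),
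$$d_x(t)=\frac4{3\pi}\sqrt a+O(a)+o(1).$$
The Gaussian formula would give $\sqrt{a/2\pi}+O(a)$, which is different for small $a$.

## 6. Summary of results and future prospects

The first two Taylor terms of the Dunkl kernel were shown to determine the total variation distance to the steady state. The constants are absolute for deterministic initial positions, and a factor $K\le\sqrt N$ is lost for general initial distributions. This replaces condition (1) by the necessary and sufficient condition $t\gg b_*m^2$. For irreducible root systems, the exact profile was found when $\omega\to0$, and in the freezing limit for initial distributions on the span of the roots.

The numerical constants in Theorem 1 have not been optimized, and no rate of convergence was obtained in Theorem 6. The profile in large rank when a few particles carry a fixed fraction of the initial squared norm also remains open. The example in Section 5 shows that the Gaussian formula can fail there.
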